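# When the Continuation Method Inherits Contraction from Optimal Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shima, Ito, and Miyano proved that model predictive control (MPC) by the continuation method is contracting if a matrix inequality holds at every suboptimal input sequence. We show that the inequality is needed only at the optimal sequence, where it is also necessary. We keep their strong convexity and Lipschitz assumptions, a bounded plant metric, and contracting residual dynamics. We also assume local bounds that are uniform in time, which are automatic when the data and the metric are time-invariant or periodic. The loss in rate is arbitrarily small, up to the rate of the residual dynamics. We then admit convex input constraints through the normal map and determine the exact worst-case overshoot caused by suboptimality. With constraints, linear residual dynamics can destroy incremental exponential stability at every gain. For Lipschitz plants, radial residual dynamics preserve it for all problems in our class exactly when they reach zero in finite time.

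## I. INTRODUCTION

Model predictive control (MPC) takes its input from an optimal control problem (OCP), which can seldom be solved exactly in real time. The continuation method [2] instead moves the input sequence so that the residual of the optimality condition obeys stable *virtual dynamics*. Tracking and economic MPC need not have an equilibrium, so the natural property to seek is contraction [3].

Shima, Ito, and Miyano [1, Theorem 1] gave a sufficient condition for contraction of this closed loop. It contains a suboptimality term and must hold at every input sequence, however far from optimal. It can fail even when the plant is linear, the cost is convex, and the optimal loop is linear and stable (Section IV). Constraints were left open in [1, Remark 2].

This letter improves that theorem in three ways. Throughout, the OCP is strongly convex, the Lipschitz assumptions of [1] hold, and the virtual dynamics is contracting.

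1. **The suboptimality term is removed.** For smooth problems satisfying a uniformity condition in time, a bounded metric extends to a contraction metric of the closed loop, with arbitrarily small loss of rate, if and only if it is a contraction metric of the optimal loop (Theorem 1). Rates are capped by that of the virtual dynamics.
2. **The cost of suboptimality is computed.** With or without convex input constraints, one integral bounds the overshoot. For radial virtual dynamics it is the exact worst case (Theorem 2).
3. **Inheritance under input constraints is characterized.** For Lipschitz plants, radial virtual dynamics always pass on incremental exponential stability if and only if they settle in finite time. With constant metrics, the usual linear choice suffices for generic linear cost terms (Corollary 1).

Section II fixes the setting. Section III states and proves the results, and Section IV works out examples.

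### A. Related Work

The closest result is [1], from which we take the cascade structure and the unweighted metric. Picallo, Bolognani, and Dörfler [4] study a time-invariant version of this structure. They prove that local stability is preserved, and obtain global exponential stability of an equilibrium under Lipschitz and constant-metric conditions. The studies [5]–[7] derive stability or performance of other suboptimal schemes from properties of the optimal loop.

A continuation method for nonsmooth MPC is proposed in [8], with a different residual from ours and without a contraction analysis. Contraction of exactly solved regularized MPC for linear discrete-time plants is treated in [9].

The standard cascade theorem [10] requires the driven system to contract for every value of the driving state. This is the requirement we remove. Other relaxations of contraction that allow transients appear in [11].

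Multiplying a metric by the exponential of an integral along trajectories is a device from converse theorems such as Giesl's [12], [13]. In the time-invariant smooth case, those theorems and a global stability result already give the existence of some metric. Theorem 1 covers time-varying problems and extends a prescribed metric. The normal map is due to Robinson [14]. Fixed-time dynamics, and their use in optimization, are known from [15], [16].

### B. Notation

We write $\langle S\rangle:=S+S^\top$ and $\|v\|_P:=(v^\top Pv)^{1/2}$. The subscripts $x,u,z,s,t$ on $f,F,\zeta,P$ denote partial derivatives, and $D^+$ is the upper right Dini derivative.

A *metric* is a smooth, uniformly positive definite matrix function. We denote by $p_{\min}$ and $q_{\min}$ lower bounds on the eigenvalues of metrics $P$ and $Q$. If $P$ is bounded, $p_{\max}$ is an upper bound. The Riemannian distance of $P(\cdot,t)$ is $d_t$.

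## II. PRELIMINARIES

### A. Contraction Analysis

For dynamics $\dot s=\phi(s,t)$ and a metric $M$, put

$$
\mathrm L[M,\phi,s,\gamma]:=\sum_i\phi_i\frac{\partial M}{\partial s_i}+\frac{\partial M}{\partial t}+\Big\langle M\frac{\partial\phi}{\partial s}\Big\rangle+\gamma M. \tag{1}
$$

Any further arguments of $\phi$ are held fixed.

**Definition 1.** The dynamics is *contracting with $M$ and rate $\gamma>0$* if $\mathrm L[M,\phi,s,\gamma]\preceq0$ everywhere. If $\phi$ is only locally Lipschitz in $s$, the inequality is required for every $t$ and almost every $s$. ◁

As in [1], $M$ need not be bounded above. Every solution $\delta s$ of the variational equation satisfies

$$
\delta s^\top\mathrm L[M,\phi,s,\gamma]\,\delta s=\Big(\frac{d}{dt}+\gamma\Big)\big(\delta s^\top M\delta s\big). \tag{2}
$$

Hence the inequality is invariant under smooth time-dependent changes of coordinates.

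### B. Continuation Method

The plant is $\dot x=f(x,u,t)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $U=[u^0;\dots;u^{h-1}]\in\mathbb R^N$, where $N=hm$, and let $\Pi_0U=u^0$. Let $V(U,x,t)$ be the sum of the stage and terminal costs along a discretized prediction from $x$. Both $f$ and $V$ are smooth. Put $\zeta:=\nabla_UV$ and $H:=\partial\zeta/\partial U$. The following assumptions are those of [1] and hold at all arguments.

**Assumption 1.** $H\succeq\lambda_HI_N$ for some $\lambda_H>0$.

**Assumption 2.** $\|\zeta_x\|\le c^\zeta_x$.

**Assumption 3.** $\|f_u\|\le c^f_u$.

The method applies $u=\Pi_0U$ and makes $z=\zeta(U,x,t)$ follow the virtual dynamics

$$
\dot z=\eta(z,t),\qquad \eta(0,t)=0, \tag{3}
$$

by solving $H\dot U=\eta(\zeta,t)-\zeta_xf-\zeta_t$. The closed-loop state is $s=[x;U]$.

To include constraints, let the OCP minimize $V(U,x,t)+g(U)$, where $g$ is closed, convex, and proper. Examples are the indicator of a convex input set and an $\ell_1$ penalty. The controller stores $w\in\mathbb R^N$, uses $U=\operatorname{prox}_g(w)$, and imposes (3) on the normal map

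$$
z=\zeta(\operatorname{prox}_g(w),x,t)+w-\operatorname{prox}_g(w). \tag{4}
$$

The input is then feasible at all times. Where $\operatorname{prox}_g$ has a Jacobian $J$, the update is the linear system $(HJ+I_N-J)\dot w=\eta-\zeta_xf-\zeta_t$. For $g=0$ this is the method above.

### C. Problem Settings

Define

$$
\mathcal U(x,z,t):=\arg\min_U\{V(U,x,t)+g(U)-z^\top U\}.
$$

Recall that $U=\operatorname{prox}_g(w)$ means $w-U\in\partial g(U)$. Thus (4) holds exactly when $U=\mathcal U(x,z,t)$ and $w=U+z-\zeta(U,x,t)$. We may therefore use $y:=[x;z]$ as the state, and the **closed loop** is

$$
\dot x=F(x,z,t):=f(x,\Pi_0\mathcal U(x,z,t),t),\qquad \dot z=\eta(z,t). \tag{5}
$$

At nonsmooth points, (5) defines the solutions. With $U^*:=\mathcal U(\cdot,0,\cdot)$, the **optimal loop** is

$$
\dot x=f^*(x,t):=F(x,0,t). \tag{6}
$$

Strong monotonicity of $\zeta(\cdot,x,t)+\partial g$ gives, for $U'=\mathcal U(x',z',t')$,

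$$
\lambda_H\|\mathcal U(x,z,t)-U'\|\le\|z-z'\|+\|\zeta(U',x,t)-\zeta(U',x',t')\|. \tag{7}
$$

So $F$ is continuous, locally Lipschitz in $x$, and Lipschitz in $z$ with constant $b:=c^f_u/\lambda_H$.

For $g=0$, the map $s\mapsto y$ is a smooth diffeomorphism for each $t$, and

$$
F_x=f_x-f_u\Pi_0H^{-1}\zeta_x. \tag{8}
$$

By (8), the plant inequality of [1, Theorem 1], including its suboptimality term, is precisely

$$
\mathrm L[P,F,x,\beta](x,z,t)\preceq0\qquad\text{for all }x,\ z,\ t. \tag{9}
$$

The proof in [1] uses an upper bound on $P$. Our aim is to replace "all $z$" in (9) by "$z=0$".

## III. MAIN RESULT

Subsections A and B treat the smooth problem, and Subsection C adds constraints. Subsections D and E contain the proofs.

### A. Weighted Contraction Metric

Let $g=0$. For metrics $P(x,t)$ and $Q(z,t)$, a constant $\kappa>0$, and a smooth scalar function $W\ge0$, define

$$
M(s,t):=e^{W(s,t)}\left(\begin{bmatrix}P&0\\0&0\end{bmatrix}+\kappa\,\zeta_s^\top Q(\zeta,t)\,\zeta_s\right). \tag{10}
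$$

The metric of [1] is the case $W=0$. In the coordinates $y$, (10) reads $e^W\operatorname{diag}(P,\kappa Q)$. Since $\delta U=H^{-1}(\delta z-\zeta_x\delta x)$, Assumptions 1 and 2 make $M$ uniformly positive definite.

The *optimal manifold* $\{\zeta=0\}$ is invariant, and its tangent vectors are $E\,\delta x$ with $E:=[I_n;\partial U^*/\partial x]$. We call $E^\top M([x;U^*],t)E$ the *restriction* of $M$. If $W$ vanishes on this manifold, the restriction of (10) is $P$, because $\zeta_sE=0$ there.

### B. Matrix Inequality for Contraction

**Assumption 4.** At least one of the following holds.

- (a) The functions $f$ and $\zeta$, their derivatives up to order two in $(x,u)$ and $(U,x)$ respectively, and $P_x$ are bounded on $B\times[0,\infty)$ for every bounded set $B$.
- (b) For some $\delta>0$, the inequality in (9) holds whenever $\|z\|\le\delta$. ◁

Condition (a) involves no smallness. It is automatic when $f$, $V$, and $P$ are time-invariant or periodic in $t$. Condition (b) is included so that the hypothesis of [1] is a special case.

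**Theorem 1.** *Let $g=0$, and let (3) be smooth and contracting with $Q$ and rate $\beta_z$. Let $P$ be a bounded metric and $0<\beta\le\beta_z$. Under Assumptions 1–4, the following are equivalent.*

*(i) The optimal loop satisfies*

$$
\mathrm L[P,f^*,x,\beta](x,t)\preceq0\qquad\text{for all }x,\ t. \tag{11}
$$

*(ii) For every $\gamma\in(0,\beta)$, there are $\kappa$ and $W$, with $W=0$ on the optimal manifold, such that the closed loop is contracting with the metric (10) and rate $\gamma$.*

*(iii) For every $\gamma\in(0,\beta)$, the closed loop is contracting with rate $\gamma$ in some metric whose restriction is $P$.*

Inequality (11) has no suboptimality term and no variable $U$. No lower bound on the gain of the virtual dynamics is required, since $\beta$ can always be reduced to $\beta_z$. When (9) holds, the construction returns $W=0$ and recovers the result of [1]. Section IV shows that in general the weight cannot be omitted and Assumption 4 cannot be deleted.

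### C. Input Constraints and Worst-Case Overshoot

Now let $g$ be arbitrary. The following assumption allows $\eta$ to be non-Lipschitz.

**Assumption 5.** The function $\eta$ is continuous and satisfies

$$
(z-z')^\top(\eta(z,t)-\eta(z',t))\le-\tfrac{\beta_z}{2}\|z-z'\|^2,\qquad z^\top\eta(z,t)\le-\|z\|\,\rho(\|z\|),
$$

where $\beta_z>0$, and $\rho$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. ◁

Solutions of (3) then exist and are unique forward in time. We call $\eta$ *radial* if $\eta=-\rho(\|z\|)z/\|z\|$, where $\rho(0)=0$ and $\rho(r)-\beta_zr/2$ is nondecreasing. Such an $\eta$ is the negative gradient of a $(\beta_z/2)$-strongly convex function, so it satisfies Assumption 5. The usual choice $\eta=-cz$ is radial.

**Definition 2.** The closed loop is *incrementally exponentially stable* (IES) with rate $\gamma>0$ if, for every $R$, there is a finite *overshoot* $C(R)$ such that

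$$
\|y(t)-y'(t)\|\le C(R)\,e^{-\gamma(t-t_0)/2}\|y(t_0)-y'(t_0)\|
$$

for all $t\ge t_0$ and all solutions with $\|z(t_0)\|,\|z'(t_0)\|\le R$. It is *uniformly* IES if $C$ is bounded. ◁

By (7), such a bound also controls the difference of the input sequences.

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold. Let $P$ be a bounded metric, $0<\gamma<\beta_z$, and $\omega:[0,\infty)\to[0,\infty)$ continuous. Suppose that, for every $(z,t)$ and almost every $x$,*

$$
\mathrm L[P,F,x,\gamma](x,z,t)\preceq\begin{cases}0,&z=0,\\ \omega(\|z\|)\,P,&z\ne0.\end{cases} \tag{12}
$$

*Define*

$$
\Gamma(R):=\int_0^R\frac{\omega(r)}{\rho(r)}\,dr,\qquad \Delta(t):=d_t(x(t),x'(t))+\frac{2b\sqrt{p_{\max}}}{\beta_z-\gamma}\|z(t)-z'(t)\|.
$$

*(a) If $\Gamma$ is finite-valued, then $e^{(\gamma t+\Gamma(\|z(t)\|))/2}\Delta(t)$ is nonincreasing along any two solutions. In particular, when $\|z(t_0)\|\le R$,*

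$$
\Delta(t)\le e^{\Gamma(R)/2}\,e^{-\gamma(t-t_0)/2}\Delta(t_0). \tag{13}
$$

*The closed loop is thus IES with rate $\gamma$, and uniformly so if $\Gamma(\infty)<\infty$.*

*(b) Let $\eta$ be radial and $R>0$. For every $C<e^{\Gamma(R)/2}\le\infty$, some smooth, unconstrained, time-invariant problem satisfies the hypotheses but violates (13) with $C$ in place of $e^{\Gamma(R)/2}$.*

Condition (9) corresponds to $\omega=0$. Constraints allow $\omega(0)>0$, because an arbitrarily small residual can change the active set. The next result describes the consequences in terms of the settling-time bound

$$
T(R):=\int_0^R\frac{dr}{\rho(r)}.
$$

**Corollary 1.** *Suppose Assumptions 1–3 and 5 hold and $f_x$ is bounded.*

*(a) Let the optimal loop be contracting with a bounded metric and rate $\gamma<\beta_z$. If $T$ is finite-valued, the closed loop is IES with the same rate. If $T(\infty)<\infty$, it is uniformly IES.*

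*(b) For radial $\eta$, each condition on $T$ in (a) is necessary for its conclusion to hold for all such problems. One linear-quadratic problem with the constraint $u\ge0$ shows this for all radial $\eta$.*

*(c) There is a meager set $Z\subset\mathbb R^N$, depending only on $f,V,g$, with the following property. Let $q\notin Z$, and replace $V$ by $V-q^\top U$. If the optimal loop is contracting with a constant metric and rate $\beta$, then the closed loop is IES with every rate $\gamma<\min\{\beta,\beta_z\}$. For $\eta=-cz$, the overshoot is at most polynomial in $R$. If $f$ is affine, $V$ is quadratic, both are time-invariant, and $g$ is the indicator of a polyhedron, then $Z$ lies in finitely many hyperplanes.*

For example, $\rho(r)=cr+\sqrt r+r^2$ has $T(\infty)<\infty$. This single design gives uniform IES for every problem in (a), with $\beta_z=2c$.

### D. Proof of Theorem 1

The first lemma is a standard comparison estimate. We prove it in the Lipschitz form that Theorem 2 needs.

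**Lemma 1.** *Let $P$ be a metric, and let $G(x,t)$ be continuous and locally Lipschitz in $x$. For $C^1$ curves $x_1,x_2$, put $e_i:=\dot x_i-G(x_i,t)$. If $\mathrm L[P,G,x,0]\preceq\mu P$ at time $t$ for almost every $x$, then at that time*

$$
D^+d_t(x_1,x_2)\le\tfrac\mu2\,d_t(x_1,x_2)+\|e_1\|_{P(x_1,t)}+\|e_2\|_{P(x_2,t)}.
$$

*Proof.* Uniform positivity makes $P(\cdot,t)$ complete. Hence a minimizing geodesic $\xi:[0,1]\to\mathbb R^n$, of length $d$, joins $x_1(t)$ to $x_2(t)$.

Let $G^\varepsilon$ be a mollification of $G(\cdot,t)$. The matrix $\mathrm L[P,G,x,0]-\mu P$ is affine in the locally bounded pair $(G,\partial G/\partial x)$, with continuous coefficients. Its mollification therefore differs from $\mathrm L[P,G^\varepsilon,x,0]-\mu P$ by a term that tends to zero uniformly on compact sets. So there are numbers $a_\varepsilon\to0$ such that, on $\xi$,

$$
\mathrm L[P,G^\varepsilon,x,0]\preceq(\mu+a_\varepsilon)P,\qquad \|G^\varepsilon-G\|_P\le a_\varepsilon.
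$$

A first-order expansion shows that the curve $\xi+\tau G^\varepsilon(\xi)$ has $P(\cdot,t+\tau)$-length at most $d+\tau(\mu+a_\varepsilon)d/2+o(\tau)$. Its endpoints lie within distance $\tau(\|e_i\|_P+a_\varepsilon)+o(\tau)$ of $x_i(t+\tau)$. Apply the triangle inequality, let $\tau\downarrow0$, and then let $\varepsilon\downarrow0$. ∎

The second lemma constructs the weight, in the spirit of [12], [13].

**Lemma 2.** *Let $\dot y=G(y,t)$ be smooth and forward complete. Let $M_0$ be a metric, $\gamma<\gamma_1$, and*

$$
\mathcal S:=\{(y,t):\mathrm L[M_0,G,y,\gamma_1]\preceq0\}.
$$

*Suppose that, for each compact set of initial pairs $(y,t)$, all solutions from that set remain in $\mathcal S$ after a common time. Then there is a smooth $W\ge0$ with $\mathrm L[e^WM_0,G,y,\gamma]\preceq0$. It vanishes at every point whose forward trajectory stays in $\mathcal S$.*

*Proof.* The matrix $\Lambda:=M_0^{-1}\mathrm L[M_0,G,y,\gamma]$ has real eigenvalues. Its largest eigenvalue $\lambda$ is continuous, and $\lambda\le\gamma-\gamma_1<0$ on $\mathcal S$. Thus $\mathcal S$ and $\{\lambda\ge0\}$ are disjoint closed sets.

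Choose a smooth $\chi$ with values in $[0,1]$ that equals $0$ on $\mathcal S$ and $1$ on $\{\lambda\ge0\}$. Then $\theta:=\chi\cdot(1+\operatorname{tr}\Lambda^2)$ is smooth, vanishes on $\mathcal S$, and satisfies $\theta\ge\max\{\lambda,0\}$. With $\varphi(\tau;y,t)$ denoting the flow, set

$$
W(y,t):=\int_t^\infty\theta(\varphi(\tau;y,t),\tau)\,d\tau.
$$

Near any point, the upper limit can be replaced by a fixed finite time, so $W$ is smooth. Its derivative along solutions is $-\theta$. Hence

$$
\mathrm L[e^WM_0,G,y,\gamma]=e^W\big(\mathrm L[M_0,G,y,\gamma]-\theta M_0\big)\preceq0.
$$

The last assertion follows from the formula for $W$. ∎

**Lemma 3.** *Assume the hypotheses of Theorem 1 and (11). Let $\bar x$ solve (6) with $\bar x(0)=0$.*

*(a) Systems (5) and (6) are forward complete. Moreover, $\|x(t)-\bar x(t)\|+\|z(t)\|\to0$, uniformly over compact sets of initial pairs.*

*(b) For each $\gamma_2<\beta$, there is $\delta>0$ such that $\mathrm L[P,F,x,\gamma_2]\preceq0$ on the tube*

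$$
\mathcal T:=\{t\ge0,\ \|x-\bar x(t)\|\le\delta,\ \|z\|\le\delta\}.
$$

*Proof.* (a) Apply Lemma 1 with the metric $Q$ to $z(t)$ and the zero solution of (3). This gives $\|z(t)\|\le Ke^{-\beta_z(t-t_0)/2}$, with $K$ uniform over compact sets of initial pairs.

Next apply Lemma 1 with $G=f^*$ to $x(t)$ and the constant curve $0$:

$$
D^+d_t(x,0)\le-\tfrac\beta2d_t(x,0)+\sqrt{p_{\max}}\big(b\|z\|+\|f^*(0,t)\|\big). \tag{14}
$$

This excludes finite escape, for (5) and also for (6).

Finally, compare $x$ with $\bar x$. For $t\ge\max\{t_0,0\}$,

$$
D^+d_t(x,\bar x)\le-\tfrac\beta2d_t(x,\bar x)+\sqrt{p_{\max}}\,b\|z\|.
$$

The flow carries a compact set of initial pairs to a compact set at a common time $t\ge0$. The uniform convergence follows.

(b) Under Assumption 4(b) the claim is immediate, so assume 4(a). Strong convexity gives

$$
\lambda_H\|\mathcal U(x,z,t)\|\le\|z\|+\|\zeta(0,x,t)\|.
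$$

Thus $\mathcal U$ is bounded on bounded sets of $(x,z)$, uniformly in $t\ge0$. In particular $f^*(0,t)$ is bounded, and (14) with $z=0$ shows that $\bar x$ is bounded.

By (8) and Assumptions 1 and 4(a), the $z$-derivative of $F_x$ is bounded on the tube of radius one. On that tube,

$$
\begin{aligned}
&\mathrm L[P,F,x,\beta](x,z,t)-\mathrm L[P,f^*,x,\beta](x,t)\\
&\quad=\sum_i(F_i-f^*_i)\frac{\partial P}{\partial x_i}+\big\langle P(F_x-f^*_x)\big\rangle\preceq K_1\|z\|I_n
\end{aligned}
$$

for some constant $K_1>0$. Take $\delta\le1$ with $K_1\delta\le(\beta-\gamma_2)p_{\min}$, and use (11). ∎

*Proof of Theorem 1.* **(i) ⇒ (ii).** Fix $\gamma<\gamma_1<\gamma_2<\beta$ and put

$$
\epsilon:=\gamma_2-\gamma_1,\qquad \kappa:=\frac{p_{\max}b^2}{\epsilon^2q_{\min}},\qquad M_0:=\operatorname{diag}(P,\kappa Q).
$$

Let $G=[F;\eta]$. Then

$$
\mathrm L[M_0,G,y,\gamma_1]=\begin{bmatrix}\mathrm L[P,F,x,\gamma_1]&PF_z\\F_z^\top P&\kappa\,\mathrm L[Q,\eta,z,\gamma_1]\end{bmatrix}. \tag{15}
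$$

At any point where $\mathrm L[P,F,x,\gamma_2]\preceq0$, the quadratic form of (15) is at most

$$
-\epsilon\|\delta x\|_P^2+2b\sqrt{p_{\max}}\,\|\delta x\|_P\|\delta z\|-\kappa\epsilon q_{\min}\|\delta z\|^2\le0.
$$

So the set $\mathcal S$ of Lemma 2 contains $\{z=0\}$ by (11), and it contains $\mathcal T$ by Lemma 3(b). Lemma 3(a) supplies the remaining hypotheses of Lemma 2.

The resulting $W$ vanishes on the invariant set $\{z=0\}$. Returning to the coordinates $s$ by (2) gives the metric (10). If (9) holds, then $\mathcal S$ is the whole space and $W=0$.

**(ii) ⇒ (iii).** The restriction of (10) is $P$ by Subsection A.

**(iii) ⇒ (i).** If $\delta x$ solves the variational equation of (6), then $E\,\delta x$ solves that of the closed loop along $[x;U^*(x,t)]$. Apply (2) to both equations. Since the restriction is $P$, we obtain $\mathrm L[P,f^*,x,\gamma]\preceq0$. Now let $\gamma\uparrow\beta$. ∎

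### E. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* (a) Solutions are forward complete by the argument for (14). Apply Lemma 1 with $G(x,t)=F(x,z(t),t)$. The curve $x$ has zero defect, and $x'$ has defect at most $b\|z-z'\|$.

Let $\tilde\omega(t)$ equal $\omega(\|z(t)\|)$ while $z(t)\neq0$, and zero afterwards. Then

$$
\begin{aligned}
D^+d_t(x,x')&\le\tfrac12(\tilde\omega-\gamma)\,d_t(x,x')+b\sqrt{p_{\max}}\,\|z-z'\|,\\
D^+\|z-z'\|&\le-\tfrac{\beta_z}2\|z-z'\|.
\end{aligned}
$$

The coefficient in the definition of $\Delta$ combines these into $D^+\Delta\le\frac12(\tilde\omega-\gamma)\Delta$.

While $z\ne0$, we have $\frac d{dt}\|z\|\le-\rho(\|z\|)$. Hence, for $t_1\le t_2$,

$$
\int_{t_1}^{t_2}\tilde\omega\,dt\le\Gamma(\|z(t_1)\|)-\Gamma(\|z(t_2)\|).
$$

Integration proves the monotonicity and (13). Since $P$ is bounded above and below, $\Delta$ is equivalent to $\|y-y'\|$, which gives IES.

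(b) Choose a smooth $\omega_1$, compactly supported in $(0,R)$, with $0\le\omega_1\le\omega$ and $\exp\big(\frac12\int_0^R\omega_1/\rho\big)>C$. Take $n=m=h=1$, $P=1$, $g=0$, and

$$
V=\tfrac12u^2,\qquad f(x,u)=-\tfrac\gamma2x+\tfrac12\omega_1(|u|)\sin x.
$$

Then $\mathcal U=z$, Assumptions 1–3 hold, and $\mathrm L[1,F,x,\gamma]=\omega_1(|z|)\cos x$ satisfies (12).

Along the solution with $x\equiv0$ and $z(0)=R$, a variation in $x$ alone obeys

$$
e^{\gamma t/2}\frac{\delta x(t)}{\delta x(0)}=\exp\Big(\tfrac12\int_0^t\omega_1(z(\tau))\,d\tau\Big)\ \longrightarrow\ \exp\Big(\tfrac12\int_0^R\frac{\omega_1}{\rho}\,dr\Big)>C.
$$

So (13) with the factor $C$ fails for a large $t$ and a sufficiently close pair of solutions. ∎

*Proof of Corollary 1.* By (7), $F$ is globally Lipschitz in $x$ with constant $c^F_x:=\sup\|f_x\|+bc^\zeta_x$.

(a) Both residuals vanish by time $t_0+T(R)$. Until then, Grönwall's inequality gives

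$$
\|x(t)-x'(t)\|\le e^{c^F_xT(R)}\Big(\|x(t_0)-x'(t_0)\|+\frac{2b}{\beta_z}\|z(t_0)-z'(t_0)\|\Big).
$$

Afterwards both states follow (6), and Lemma 1 applies with $\mu=-\gamma$. The difference $z-z'$ decays at rate $\beta_z>\gamma$ throughout. Thus one can take $C(R)=C_0e^{(c^F_x+\gamma/2)T(R)}$, with $C_0$ independent of $R$.

(b) This is proved in Section IV-C.

(c) For a constant $P\succ0$, put

$$
\mu_P(z):=\sup_{t,\ x\ne x'}\frac{2(x-x')^\top P\,(F(x,z,t)-F(x',z,t))}{\|x-x'\|_P^2}.
$$

This is the least $\mu$ such that $\langle PF_x\rangle\preceq\mu P$ for every $t$ and almost every $x$. Because $F$ is globally Lipschitz in $x$, $\mu_P(z)$ is bounded in $z$ and continuous in $P$.

As a supremum of continuous functions of $z$, $\mu_P$ is lower semicontinuous. By Baire's theorem, its discontinuities form a meager set. Let $Z$ be the union of these sets over all $P$ with rational entries.

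Replacing $V$ by $V-q^\top U$ replaces $F(x,z,t)$ by $F(x,q+z,t)$. The hypothesis says that $\mu_P(q)\le-\beta$ for some $P$, so $\mu_P(q)<-\gamma$ for some rational $P$. Since $q\notin Z$, there is $\delta>0$ with $\mu_P(q+z)\le-\gamma$ for $\|z\|\le2\delta$.

Therefore (12) holds with a bounded continuous $\omega$ that vanishes on $[0,\delta]$. Then $\Gamma$ is finite-valued, and Theorem 2 applies. For $\rho(r)=cr$, we have $\Gamma(R)=O(\log R)$, which gives polynomial overshoot.

In the polyhedral case, $\mathcal U$ solves a strictly convex parametric quadratic program. It is therefore affine on each of finitely many full-dimensional polyhedra $C_j$ covering $(x,z)$-space [17]. Let $A_j$ be the value of $F_x$ on $C_j$, and let $D_j$ be the projection of $C_j$ onto $z$-space.

The interior of $D_j$ is the projection of the interior of $C_j$ [18, Theorem 6.6]. So, for $z$ outside the boundaries of all $D_j$, each nonempty slice of a $C_j$ has nonempty interior, and

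$$
\mu_P(z)=\max_{j:\,z\in D_j}\lambda_{\max}\big(P^{-1}\langle PA_j\rangle\big).
$$

This is locally constant. Hence $Z$ lies in the boundaries of finitely many polyhedra. ∎

## IV. VERIFICATION BY EXAMPLES

### A. Problem Setting

Consider an unstable plant with two opposing actuators,

$$
\dot x=x+u_1-u_2.
$$

Use one Euler step of length one, the terminal cost $\frac32x^2$, and the stage cost $\psi(u_1)+\psi(u_2)$. With $\sigma:=(\partial\psi)^{-1}$, the input $\mathcal U(x,z)$ is determined by

$$
u_1=\sigma(z_1-v),\qquad u_2=\sigma(z_2+v),\qquad v=3(2x+u_1-u_2). \tag{16}
$$

Both choices of $\psi$ below satisfy Assumptions 1–3 and the identity $\sigma(a)-\sigma(-a)=a$. At $z=0$, (16) then gives $u_1-u_2=-v=-\frac32x$. The optimal loop is $\dot x=-x/2$, which is contracting with $P=1$ and $\beta=1$.

Whenever $z_1=z_2$, the point $x=0$ gives $v=0$ and $F=0$.

### B. Smooth Cost

Let $\sigma(a)=0.1a+0.8\log(1+e^a)$. Then $\psi$ is smooth and $10/9<\psi''<10$. Differentiating (16) gives

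$$
F_x=\frac{1-3\nu}{1+3\nu},\qquad \nu:=\sigma'(z_1-v)+\sigma'(z_2+v)>0.2.
$$

Theorem 1 shows that, for $\eta=-cz$ and every $c>0$, the closed loop is contracting with every rate below $\min\{1,2c\}$.

**No metric of the form used in [1] works.** At $x=0$ and $z=-(r,r)$, we have $\nu=0.2+1.6/(1+e^r)$. Thus $F=0$ and $F_x\ge1/8$ for $r\ge4$. An unweighted metric would require, through the upper left block of (15),

$$
P_t(0,t)+(2F_x+\gamma)P(0,t)\le0.
$$

This forces $P(0,t)\to0$, contradicting uniform positivity.

**For $\eta=-cz$, no bounded metric works either.** Along $x\equiv0$, while $r$ falls from $r_0$ to $4$, a variation in $x$ grows by at least $(r_0/4)^{1/(8c)}$. A bounded contraction metric would bound this factor independently of $r_0$.

**A cubic term gives uniform overshoot.** From $\sigma'(v)+\sigma'(-v)=1$ and $|\sigma''|\le0.2$, we get $|\nu-1|\le0.2\sqrt2\,\|z\|$. Also $F_x\le1/4$ and $|dF_x/d\nu|\le6/1.6^2$. Hence (12) holds for $\gamma\le1$ with $\omega(r)=\frac32\min\{r,1\}$.

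Take $\eta_i=-cz_i-c'z_i^3$ with $c,c'>0$, the form simulated in [1]. Then $\rho(r)=cr+c'r^3/2$ is admissible, and $\Gamma(\infty)\le\frac32(1/c+1/c')$. By Theorem 2, the closed loop is uniformly IES with every rate $\gamma\le1$ below $2c$.

### C. Input Constraints

Let $\psi(u)=u^2/2$ for $u\ge0$ and $+\infty$ otherwise, with the constraint placed in $g$. The OCP is linear-quadratic and $\sigma(a)=\max\{a,0\}$. For $z=-(r,r)$ and $|x|\le r/6$, the solution of (16) is $u=0$. In this dead zone, $\dot x=x$.

Let $\eta$ be radial, and start from $z(0)=-(R,R)/\sqrt2$. The residual stays on this ray and is nonzero before time $T(R)$, which may be infinite.

Fix $t<T(R)$. For small enough $x(0)$, the state remains in the dead zone on $[0,t]$, so $x(t)=e^tx(0)$. Comparison with the solution $x'\equiv0$ having the same residual shows that any overshoot must satisfy

$$
C(R)\ge e^{(1+\gamma/2)T(R)}. \tag{17}
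$$

So IES requires $T(R)<\infty$, and uniform IES requires $T(\infty)<\infty$. This proves Corollary 1(b). In particular, **$\eta=-cz$ fails to give IES for every gain $c$**, although the optimal loop is linear and stable.

By (16), $u_1-u_2$ is nonincreasing in $x$, so $F_x\le1$. For $\gamma\le1$, (12) therefore holds with $\omega\equiv2+\gamma$. The bound (17) then equals $e^{\Gamma(R)/2}$, so this problem attains the factor in Theorem 2.

### D. Role of Assumption 4

Take $n=m=h=1$, $V=u^2/2$, $\eta=-z$, and

$$
f(x,u,t)=-x+2e^{-t}\sin(e^tu)\sin(e^tx).
$$

Assumptions 1–3 hold, and the optimal loop is $\dot x=-x$. Along the solution $x\equiv0$, $z=\frac\pi2e^{-t}$, we have $F_x=1$. The variational equation has an unbounded solution, so the closed loop is not contracting in any metric. Thus Assumption 4 cannot be deleted from Theorem 1.

## V. CONCLUSION

For smooth problems satisfying Assumptions 1–4, contraction of the optimal loop in a bounded metric passes to the continuation method with no condition on suboptimal inputs. Suboptimality costs an overshoot, whose worst case for radial virtual dynamics is $e^{\Gamma(R)/2}$. Under convex input constraints and for Lipschitz plants, finite settling time characterizes the radial virtual dynamics that always preserve incremental exponential stability. The analysis assumes strong convexity, an exact model, and exact continuous-time updates. It does not cover hard state constraints.
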